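# Heterogeneous Simultaneity in Binary Outcome Models and the Number of Waves Needed to Measure It

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic Schmidt-Strauss model with fixed effects, one parameter, $\rho$, measures the dependence between the outcomes of two spouses. We let $\rho$ vary freely across households and ask how long a panel must be to reveal this variation. Outside an explicit null set of lag coefficients, exactly $\lceil 9k/2\rceil$ waves are needed to identify a positively weighted $k$-th moment of the odds ratio $e^\rho$. The number is $3k+2$ when the two cross-lag coefficients are equal. It follows that nine waves can confirm that all couples have the same $\rho$. With unequal cross effects and eight waves, a common $\rho$ is in general indistinguishable from one that is spread over the whole real line. Time-varying covariates lower the requirement to $k/2+O(\sqrt k)$.

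## 1 Introduction

One strand of the panel data literature studies binary outcomes that are determined together. Honoré and Kyriazidou (2019) add lags and fixed effects to the simultaneous logit model of Schmidt and Strauss (1975). Their conditional likelihood for the lag coefficients is free of the dependence parameter $\rho$. Honoré, Hu, Kyriazidou and Weidner (2023), henceforth HHKW, estimate $\rho$ from moment conditions and find that it differs sharply by the ethnicity of a couple.

An older strand asks whether many small $2\times2$ tables share one odds ratio. Mantel and Haenszel (1959) estimate a weighted average of the odds ratios, and Zelen (1971) and Liang and Self (1985) test for their equality. That work takes the observations within a table to be independent.

This paper asks the second question in the first model. If $\rho$ differs between observed groups, it may also differ within them. HHKW note that a household-specific $\rho$ leaves the conditional likelihood intact, but they do not study its distribution. We find the exact number of waves needed for each weighted moment of $e^\rho$, and for confirming that $\rho$ takes a given number of values. Table 1 summarizes the results.

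**Table 1: Waves Needed for a Weighted $k$-th Moment of $e^\rho$**

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | General $k$ |
|---|---|---|---|---|---|
| No state dependence | 3 | 5 | 7 | 9 | $2k+1$ |
| Equal cross effects | 5 | 8 | 11 | 14 | $3k+2$ |
| Unequal cross effects | 5 | 9 | 14 | 18 | $\lceil 9k/2\rceil$ |
| Time-varying covariates | $\le5$ | $\le7$ | $\le9$ | $\le11$ | $k/2+O(\sqrt k)$ |

*Counts include the initial wave. The first row is an elementary benchmark. The middle rows are Proposition 1 and the last is Proposition 3.*

As in Bonhomme (2012) and Honoré and Weidner (2025), we work with the linear span of the likelihood functions. With a household-specific $\rho$, the model is a four-state dynamic multinomial logit. Its common parameters are treated by Magnac (2000), Honoré and Kyriazidou (2000), Dano (2023), and Dano, Honoré and Weidner (2026). Aguirregabiria and Carro (2024), Dano (2023), and Dobronyi, Gu, Kim and Russell (2026) identify or bound average effects in dynamic logit models. The last of these papers also makes the connection to the truncated moment problem.

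The closest result is the numerical count in Table 9 of HHKW. It shows that, with unrestricted fixed effects, moment conditions involving a *common* $\rho$ first appear at five waves. This matches our case $k=1$. We know of no earlier result on the dispersion or the higher moments of $\rho$ in this model.

Section 2 sets up the model and Section 3 derives the thresholds. Section 4 applies them to populations with finitely many values of $\rho$. Section 5 adds covariates and Section 6 concludes. The algebraic parts of the proofs are in the Appendix.

## 2 The Schmidt-Strauss Model with Household-Specific Dependence

A household is observed in periods $0,\dots,T$, so there are $T+1$ waves. Given the past and $(\alpha_1,\alpha_2,\rho)$, the probability that $(y_{1,t},y_{2,t})=(c_1,c_2)\in\{0,1\}^2$ is proportional to

$$\exp\{c_1(\alpha_1+\gamma_{11}y_{1,t-1}+\gamma_{12}y_{2,t-1})+c_2(\alpha_2+\gamma_{21}y_{1,t-1}+\gamma_{22}y_{2,t-1})+c_1c_2\rho\}.$$

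The $\gamma$'s are common. We condition on the initial outcomes and leave the conditional distribution $F$ of $(\alpha_1,\alpha_2,\rho)$ unrestricted.

Number the states by $y_t=y_{1,t}+2y_{2,t}\in\{0,1,2,3\}$. With $\Gamma_{ij}=e^{\gamma_{ij}}$, put

$$K=\begin{pmatrix}1&1&1&1\\1&\Gamma_{11}&\Gamma_{21}&\Gamma_{11}\Gamma_{21}\\1&\Gamma_{12}&\Gamma_{22}&\Gamma_{12}\Gamma_{22}\\1&\Gamma_{11}\Gamma_{12}&\Gamma_{21}\Gamma_{22}&\Gamma_{11}\Gamma_{12}\Gamma_{21}\Gamma_{22}\end{pmatrix},\qquad 
w\propto\begin{pmatrix}1\\e^{\alpha_1}\\e^{\alpha_2}\\e^{\alpha_1+\alpha_2+\rho}\end{pmatrix}.$$

The vector $w$ is an arbitrary positive vector, defined up to scale. Write

$$Z=Kw,\qquad u_i=w_i/Z_i,\qquad A=w_0w_3,\qquad B=w_1w_2 .$$

The transition matrix is $P_{ij}=K_{ij}w_j/Z_i$, and $e^\rho=A/B$. A *form* is a homogeneous polynomial, and $\ell$ always denotes a linear form in $w$.

The probability of a sequence is

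$$\Big(\prod_{t=1}^TK_{y_{t-1}y_t}\Big)\frac{w_{y_T}}{Z_{y_0}}\,u_{y_1}\cdots u_{y_{T-1}}. \tag{1}$$

The sequences that begin $(y_1,y_2,y_3)=(0,j,l)$ and $(j,0,l)$ have probability ratio $K_{jl}/K_{y_0j}$. Dividing by the case $l=0$ gives $K_{jl}$. Hence four waves identify $\gamma$, as in Honoré and Kyriazidou (2019), and we hold it fixed from now on.

Let $V_T$ be the linear span of the functions (1). It contains the constants. If $f\in V_T$, then $E_F[f]$ is the mean of a known function of the outcomes and $\gamma$. Two distributions are observationally equivalent exactly when they give the same mean to every $f\in V_T$.

Let $W_n$ be the span of the products of a linear form $\ell$ and a polynomial in $u$ of degree at most $n$. Since $w_i=u_iZ_i$, a term of lower degree can always be rewritten with degree exactly $n$. Therefore

$$V_T=W_{n}/Z_{y_0},\qquad n=T-1. \tag{2}$$

We use the following condition for the model without covariates.

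**Assumption 1.** *$K$ is invertible and $K^{-1}$ has no zero entry. Moreover, $\gamma_{11}\gamma_{22}\ne0$ and $|\gamma_{11}-\gamma_{22}|\ne|\gamma_{12}-\gamma_{21}|$.*

The condition holds when $\gamma_{12}=\gamma_{21}=0$ and $\gamma_{11},\gamma_{22}$ are distinct and nonzero. By analyticity it holds for almost every $\gamma$, and also for almost every $\gamma$ with $\gamma_{12}=\gamma_{21}$.

## 3 Moments of the Dependence Parameter

Couples who never change state reveal little about their $\rho$, so any identified moment has to be weighted. We say that the panel *identifies a $k$-th moment* if there is a function $\omega(\alpha_1,\alpha_2,\rho)>0$ such that

$$\theta_k(F)=E_F[\omega e^{k\rho}]\big/E_F[\omega]$$

takes the same value at any two observationally equivalent distributions for which it is defined. The weight may depend on $\gamma$ and $y_0$, but not on $F$.

We will show that the number of waves required is

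$$\tau_k=\begin{cases}\lceil 9k/2\rceil&\text{if }\gamma_{12}\ne\gamma_{21},\\ 3k+2&\text{if }\gamma_{12}=\gamma_{21}.\end{cases}$$

### 3.1 Construction of the Weights

Let $\pi_l$ be the principal minor of $I-P$ that omits state $l$. For a positive stochastic matrix, these minors are positive and $\operatorname{adj}(I-P)=\mathbf 1\pi'$. Thus $\pi$ is proportional to the stationary distribution. Define $h_l=\pi_l/w_l>0$ and $U=\operatorname{diag}(u)$.

Because $UK=\operatorname{diag}(w)P\operatorname{diag}(w)^{-1}$, column $l$ of $\operatorname{adj}(I-UK)$ is $h_lw$. Writing $I-UK=(K^{-1}-U)K$ and multiplying this column by $K$ gives

$$h_lZ_i=\det(K)\,\big[\operatorname{adj}(K^{-1}-U)\big]_{il}. \tag{3}$$

The right side is a polynomial in $u$. It has degree three if $i=l$. If $i\neq l$, it involves neither $u_i$ nor $u_l$, and has degree at most two.

Put $d=2k-1$. Let $H$ be a product of $d$ of the $h_l$'s, with each index used at most $\lceil d/4\rceil$ times. Every form of degree $2k$ is a linear combination of terms $\ell Z_{i_1}\cdots Z_{i_d}$.

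For one such term, pair the $d$ factors of $H$ with the $d$ factors $Z_{i_r}$ so that as few pairs as possible have equal indices. Two pairs $h_lZ_l$ and $h_iZ_i$ with $i\ne l$ could be replaced by $h_lZ_i$ and $h_iZ_l$. So all the equal pairs share one index, and there are at most $\lceil d/4\rceil$ of them. By (3), $H$ times any form of degree $2k$ lies in $W_n$ for

$$n=2d+\lceil d/4\rceil=\lceil 9k/2\rceil-2 .$$

Apply this to the forms $A^jB^{k-j}$, and set $\omega=HB^k/Z_{y_0}$. With $\lceil 9k/2\rceil$ waves we obtain

$$\omega e^{j\rho}\in V_T\qquad\text{for } j=0,1,\dots,k. \tag{4}$$

One can do better when $\gamma_{12}=\gamma_{21}$. Then $K$ is symmetric, and the chain is reversible with stationary distribution proportional to $w_lZ_l$. Hence $h_l=\eta Z_l$ for a single positive function $\eta$. By (3), $\eta$ times any quadratic form is a polynomial in $u$ of degree at most three. Taking $\ell=Z_{y_0}$ in (2), we see that (4) holds with $\omega=(\eta B)^k$ and $n=3k$, that is, with $3k+2$ waves.

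The construction is explicit. To estimate $\mu_j=E_F[\omega e^{j\rho}]$, expand $\omega e^{j\rho}$ using (3). Then replace each term $u_{i_1}\cdots u_{i_{r-1}}w_{i_r}/Z_{y_0}$ by the sample mean of

$$\frac{1\{y_1=i_1,\dots,y_r=i_r\}}{K_{y_0i_1}K_{i_1i_2}\cdots K_{i_{r-1}i_r}},$$

evaluated at the conditional likelihood estimate of $\gamma$.

### 3.2 Shorter Panels

We now show that no other weight works with fewer waves. Suppose that $\theta_k$ is identified. Fix $c>0$ and let $f=\omega(e^{k\rho}-c)$.

If $f\notin V_T$, there is a finitely supported signed measure $\nu=\nu^+-\nu^-$ that annihilates $V_T$ but not $f$. The two parts have equal mass, since $1\in V_T$. As $f$ takes both signs, we can add the same point mass to both parts so that the second integrates $f$ to zero. After normalization, we have two equivalent distributions, exactly one of which has $\theta_k=c$. This contradicts identification. So $f\in V_T$ for every $c>0$, and therefore

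$$\omega\in V_T,\qquad \omega e^{k\rho}\in V_T. \tag{5}$$

The rest is a question about divisibility. The $Z_i$ are coordinates on $\mathbb C^4$, and $W_n$ lies in the ring $R$ of complex Laurent polynomials in $Z_0,\dots,Z_3$. Let $p_l$ be column $l$ of $K^{-1}$, and let $\Lambda_l$ be the line $\{w_l=Z_l=0\}$ in complex projective three-space. The following lemma is the main step, and is proved in the Appendix.

**Lemma 1.** *Let Assumption 1 hold. Let $G$ be a form of degree $2k\geq 2$ that is nonzero at every $p_l$ and does not vanish identically on any $\Lambda_l$. If a nonzero element of $W_n$ is divisible by $G$ in $R$, then $n+2\ge\tau_k$.*

By (5), both $g_1=Z_{y_0}\omega$ and $g_2=Z_{y_0}\omega e^{k\rho}$ lie in $W_n$, and $g_2B^k=g_1A^k$. Since $A$ and $B$ are coprime, $B^k$ divides $g_1$ in $R$. Hence $G=A^k-cB^k$ divides the nonzero element $g_2-cg_1$ of $W_n$.

Assumption 1 gives $B(p_l)\ne0$, so we can choose $c>0$ with $G(p_l)\ne0$ for all $l$. On $\Lambda_l$, the form $G$ reduces to a monomial in coordinates other than $w_l$. None of these vanishes identically on $\Lambda_l$, because $K$ is positive. Lemma 1 applies, and we have proved the following.

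**Proposition 1.** *Under Assumption 1, the panel identifies a $k$-th moment if and only if $T+1\ge\tau_k$. In that case, one weight satisfies (4) for all orders up to $k$.*

For comparison, if $\gamma=0$ then $V_T$ consists of the forms of degree $T$ divided by $(w_0+\dots+w_3)^T$. Condition (5) can then be met exactly when $T\ge2k$, which is the first row of Table 1.

## 4 Populations with Finitely Many Values of $\rho$

### 4.1 Confirming the Number of Values

Suppose that under $F$ the parameter $\rho$ takes exactly $m$ values $\rho_1,\dots,\rho_m$, and let $r_j=e^{\rho_j}$. We ask whether the data can establish this when the alternatives are unrestricted.

With $\tau_{2m}$ waves, (4) shows that $\omega\prod_j(e^\rho-r_j)^2\in V_T$. This function is nonnegative and has mean zero under $F$. So every equivalent distribution is concentrated on the same values of $\rho$. Omitting the $j$-th factor gives another element of $V_T$, whose positive mean shows that $\rho_j$ must receive positive probability.

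Now suppose that there are fewer than $\tau_{2m}$ waves. Call $\rho$ *exceptional* if $e^\rho=A(p_l)/B(p_l)$ for some $l$. There are at most four such values. Assume that no $\rho_j$ is exceptional, and that the support of $F$ contains an open subset of each plane $\rho=\rho_j$.

We first show that

$$f\in V_T,\quad f\ge0,\quad E_F[f]=0\quad\Longrightarrow\quad f=0. \tag{6}$$

Such an $f$ vanishes on the support of $F$. Write $Z_{y_0}f=N/(Z_0Z_1Z_2Z_3)^n$ with $N$ a form. Then $N$ vanishes on an open piece of the irreducible quadric $A=r_jB$, so $A-r_jB$ divides $N$. This factor changes sign across the quadric and $N$ does not, so the quotient vanishes on that piece as well. Thus $G=\prod_j(A-r_jB)^2$ divides $N$. This $G$ satisfies the conditions of Lemma 1 with $k=2m$, which forces $f=0$.

Next we use the usual exponential tilting argument. Let $\Phi$ be the standard normal distribution on $\mathbb R^3$, and consider the convex function

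$$\Psi(f)=E_\Phi[e^f]-E_F[f],\qquad f\in V_T .$$

It tends to infinity along every ray from the origin. If $f$ is positive somewhere, the first term grows exponentially along the ray. If $f\le0$ and $f\ne0$, the second term grows linearly by (6).

Since $V_T$ has finite dimension, $\Psi$ has a minimizer $f^*$. The first order conditions are $E_\Phi[fe^{f^*}]=E_F[f]$ for all $f\in V_T$. So $e^{f^*}d\Phi$ is a probability distribution that is observationally equivalent to $F$. Elements of $V_T$ are bounded, and we arrive at the following.

**Proposition 2.** *Let Assumption 1 hold, and let $\rho$ take exactly $m$ values under $F$. The threshold $\tau_{2m}$ equals $9m$ if $\gamma_{12}\ne\gamma_{21}$, and $6m+2$ otherwise.*

*(a) With at least $\tau_{2m}$ waves, $\rho$ takes exactly the same $m$ values under every observationally equivalent distribution.*

*(b) Suppose that there are fewer waves, that no $\rho_j$ is exceptional, and that the support of $F$ contains an open subset of each plane $\rho=\rho_j$. Then $F$ is observationally equivalent to a distribution whose density lies between two positive multiples of the standard normal density on $\mathbb R^3$.*

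For $m=1$, nine waves reduce the hypothesis of a common $\rho$ to the single restriction $\mu_0\mu_2=\mu_1^2$. Every departure from the hypothesis violates this restriction. A shorter panel may still reject some alternatives. But below $\tau_2$ waves, every test has power no greater than its size against some population in which $\rho$ has a positive density on the whole line.

### 4.2 Numerical Illustration

For the employment of couples in the Current Population Survey (CPS), Table 7 of HHKW reports

$$(\hat\gamma_{11},\hat\gamma_{12},\hat\gamma_{21},\hat\gamma_{22})=(1.620,\,-0.296,\,-0.280,\,1.357).$$

These conditional likelihood estimates remain valid when $\rho$ is household-specific. At these values $\det K\approx76.8$, and the entries of $\operatorname{adj}K$ range from about $5.3$ to $128.3$ in absolute value. The other parts of Assumption 1 also hold. The exceptional values of $\rho$ are approximately $-0.15$ and $0.06$.

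Confirming a common $\rho$ therefore takes nine consecutive waves, and confirming two values takes eighteen. The two cross effects differ by less than one standard error of either. If they are in fact equal, the numbers are eight and fourteen. The sample in HHKW has four waves.

## 5 Dynamic Schmidt-Strauss Models with Time-Varying Covariates

Now add strictly exogenous terms $x_{1,t}'\beta_1$ and $x_{2,t}'\beta_2$ to the two indices, and condition on the covariates. We treat $(\beta_1,\beta_2,\gamma)$ as known. Their identification is the subject of the multinomial logit papers cited in the Introduction.

Let $a_t=e^{x_{1,t}'\beta_1}$ and $b_t=e^{x_{2,t}'\beta_2}$. Let $Z_{t,i}$ and $u_{t,i}$ denote $Z_i$ and $u_i$ evaluated at $(w_0,a_tw_1,b_tw_2,a_tb_tw_3)$. The argument for (2) shows that $V_T$ is spanned by

$$\frac{\ell}{Z_{1,y_0}}\prod_{t\in S}u_{t,i_t},\qquad S\subseteq\{2,\dots,T\},\quad i_t\in\{0,1,2,3\}. \tag{7}$$

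First take $n=T-1=2k+1$. For almost every covariate path, any four of the $n+1$ linear forms $w_0,Z_{2,0},\dots,Z_{T,0}$ are independent. There are $\binom{n+1}3$ products of all but three of them. Each product is nonzero at the point where its three omitted forms vanish, and all the other products are zero there. So the products are a basis for the forms of degree $n-2$.

Multiplying such a product by $w_0^2/\prod_{t\ge2}Z_{t,0}$ gives a product of two or three of the $u_{t,0}$. By (7), condition (4) therefore holds with

$$\omega=\frac{w_0^2B^k}{Z_{1,y_0}\prod_{t\ge2}Z_{t,0}},$$

and $2k+3$ waves suffice.

In the other direction, the functions (7) have a common denominator of degree $4n+1$. By (5), the numerator of $\omega$ must be divisible by $B^k$, so $4n+1\ge2k$. The Appendix shows that this bound is attained to first order.

**Proposition 3.** *For almost every path $(a_t,b_t)$, a $k$-th moment is identified from $2k+3$ waves, and it is never identified from fewer than $k/2$. Suppose also that each of $\gamma_{11}c_1+\gamma_{12}c_2$ and $\gamma_{21}c_1+\gamma_{22}c_2$ takes four distinct values on $\{0,1\}^2$. Then, for almost every path, $k/2+C\sqrt k$ waves suffice, where $C$ depends only on $\gamma$.*

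With unequal cross effects, covariates thus reduce the number of waves by a factor that tends to nine. In the static model the common denominator has degree $T$ even with covariates, so $T\ge2k$ is still needed. State dependence therefore makes high moments harder to identify without covariates, and easier to identify with them. Our constant $C$ is large, and $2k+3$ is the useful bound for small $k$.

## 6 Conclusion

We have treated the dependence between two binary outcomes as a third fixed effect. Without covariates, its weighted $k$-th moment requires exactly $\lceil 9k/2\rceil$ waves, or $3k+2$ when the dynamics are reversible. Confirming that it takes $m$ values requires $9m$ or $6m+2$ waves.

These are identification results. The estimators rely on sequences that may be rare, and we have not studied their precision. The lower bounds leave out the values of $\gamma$ that violate Assumption 1, and they do not cover models that restrict $(\alpha_1,\alpha_2)$. They also assume consecutive waves, so they do not settle what can be learned from the eight CPS interviews with their eight-month gap.

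## Appendix: Proofs

For a nonzero Laurent polynomial in four variables, let $\deg_l$ be the largest exponent of variable $l$. It is additive over products. If the polynomial is homogeneous of degree $r$, then $r\le\sum_l\deg_l$. A form of degree $r$ has $\deg_l=r$ exactly when it is nonzero at the unit vector $e_l$.

### A.1 Four Lines and Four Quadrics

The lines $\Lambda_i$ and $\Lambda_j$ meet exactly when the $2\times2$ minor of $K$ with rows $i,j$ and the two other columns is zero. For the six pairs, this happens when $\gamma_{11}=0$, $\gamma_{22}=0$, or $\gamma_{11}-\gamma_{22}=\pm(\gamma_{12}-\gamma_{21})$. So under Assumption 1 the four lines are pairwise disjoint.

Let $L=\operatorname{diag}(Z)-K\operatorname{diag}(w)=\operatorname{diag}(Z)(I-P)$. Its principal minor omitting $l$ is a cubic form. This cubic vanishes when $w_l=0$, because the rows of the submatrix then sum to zero. Write it as $w_lq_l$, so that

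$$q_l=h_l\prod_{i\ne l}Z_i$$

is a quadratic form, positive for positive $w$. It has two further properties.

* For $i\ne l$, column $i$ of $L$ is zero on $\Lambda_i$. Hence $q_l$ vanishes on $\Lambda_i$.
* At $p_l$ we have $Z=e_l$, and the minor equals $-\det(K)(K^{-1})_{ll}\prod_{i\ne l}(K^{-1})_{il}$. Hence $q_l(p_l)\ne0$.

Three pairwise disjoint lines lie on a unique quadric, and that quadric is nonsingular. So each $q_l$ is nonsingular, and in particular irreducible.

The vector $\pi$ is proportional to $(w_lZ_lq_l)_l$, and $\pi'P=\pi'$ becomes

$$\sum_iK_{ij}w_iq_i=Z_jq_j. \tag{A1}$$

Suppose that two of the $q_l$ are proportional. That quadric contains all four lines, so by uniqueness $q_l=\lambda_lq$ for all $l$, with constants $\lambda_l\ne0$. Comparing coefficients in (A1) gives $\lambda_iK_{ij}=\lambda_jK_{ji}$. Taking $i=0$ shows that the $\lambda_l$ are equal, so $K$ is symmetric. Thus, if $\gamma_{12}\ne\gamma_{21}$, no two of the $q_l$ are proportional.

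In the next two subsections, $g=Gf$ is the nonzero element of $W_n$ in Lemma 1. The quotient $f\in R$ is homogeneous of degree $1-2k$.

### A.2 Proof of Lemma 1 with Unequal Cross Effects

The idea is to change variables by reversing time. The transpose $K'$ is the matrix of the model with $\gamma_{12}$ and $\gamma_{21}$ interchanged, which also satisfies Assumption 1. In that model, write $s$, $v=K's$ and $q_l^*$ in place of $w$, $Z$ and $q_l$. Define the cubic map

$$\varphi(s)=\big(s_lq_l^*(s)\big)_{l=0}^3 .$$

This is a Cremona transformation of a classical type (see Hudson, 1927), but we derive the properties that we need. Identity (A1) for $K'$ gives

$$Z_j\circ\varphi=v_jq_j^*,\qquad u_j\circ\varphi=s_j/v_j. \tag{A2}$$

*Step 1: $\varphi$ maps the positive orthant onto itself.* Given $w>0$, put $s_l=w_lq_l(w)$. By (A1), $s_j/v_j=u_j(w)$. By (A2), $\varphi(s)$ and $w$ then have the same $u$. Both are positive fixed vectors of the positive matrix $UK$, so they are proportional by the Perron-Frobenius theorem. Rescaling $s$ makes them equal.

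It follows that $g\circ\varphi\ne0$. It also follows that the Jacobian determinant $J$ of $\varphi$ is a nonzero form of degree eight.

*Step 2: no $q_j^*$ divides $G\circ\varphi$.* Suppose that $q_j^*$ divides $\ell\circ\varphi$ for $r$ independent linear forms $\ell$. Modulo $q_j^*$, the gradients of these $r$ cubics are all multiples of $\nabla q_j^*$. Hence $(q_j^*)^{r-1}$ divides $J$.

By (A2), this applies with $r=2$ to the forms $w_j$ and $Z_j$. The four $q_j^*$ are irreducible and not proportional, so $J$ is a constant times $q_0^*q_1^*q_2^*q_3^*$. Therefore $r=3$ is impossible.

Modulo $w_j$ and $Z_j$, the form $G$ is a nonzero form in two variables, because it does not vanish identically on $\Lambda_j$. It is therefore a product of linear forms, each independent of $w_j$ and $Z_j$. If $q_j^*$ divided $G\circ\varphi$, it would divide $\ell\circ\varphi$ for one of these factors. That would give $r=3$.

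*Step 3: counting degrees.* Use $v$ as coordinates. By (A2), $g\circ\varphi$ is a Laurent polynomial in $v$. Each $\ell\circ\varphi$ is cubic and each $s_j/v_j$ has $\deg_l\le1$, so

$$\deg_l(g\circ\varphi)\le n+3 .$$

Also by (A2), the denominator of $f\circ\varphi$ can contain only the $v_j$ and the $q_j^*$. Since $(G\circ\varphi)(f\circ\varphi)=g\circ\varphi$, Step 2 rules out the $q_j^*$. So $f\circ\varphi$ is a nonzero Laurent polynomial in $v$, homogeneous of degree $3-6k$.

At the point $v=e_l$, (A2) gives $\varphi=q_l^*\,p_l$, and $q_l^*\ne0$ there by A.1. As $G(p_l)\ne0$, we have $\deg_l(G\circ\varphi)=6k$. Hence $\deg_l(f\circ\varphi)\le n+3-6k$ for each $l$, and

$$3-6k\le4(n+3-6k).$$

This says that $n+2\ge 9k/2-1/4$. Since $n$ is an integer, $n+2\ge\lceil 9k/2\rceil$. ∎

### A.3 Proof of Lemma 1 with Equal Cross Effects

Here $h_l=\eta Z_l$. So all the $q_l$ equal one nonsingular quadric $q$, and $\eta=q/(Z_0Z_1Z_2Z_3)$. The quadric contains the four disjoint lines, which must belong to one of its two rulings.

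For a nonzero polynomial, let $\operatorname{ord}_i$ be the largest $r$ such that the polynomial lies in the ideal $(w_i,Z_i)^r$. This order is additive over products and extends to ratios.

For $j\ne i$ we have $\operatorname{ord}_iZ_j=0$, because $w_i=\sum_l(K^{-1})_{il}Z_l$ involves all four $Z_l$. Hence $\operatorname{ord}_iu_j\ge0$ for all $j$, and $\operatorname{ord}_ig\ge0$. Since $\operatorname{ord}_iG=0$, we get $\operatorname{ord}_if\ge0$. Also $\operatorname{ord}_i\eta=0$, because $q$ is nonsingular.

Consider any nonzero homogeneous element of $R$ that has negative degree and nonnegative order along all four lines. Write it as $N/(Z_0Z_1Z_2Z_3)^r$. The form $N$ has degree less than $4r$ and multiplicity at least $r$ along each $\Lambda_i$. Every line in the other ruling of $q$ meets the $\Lambda_i$ in four distinct points, so $N$ vanishes on it. Thus $q$ divides $N$.

We can therefore divide the element by $\eta$ within $R$. This raises its degree by two and leaves the four orders unchanged. Starting from $f$, we can do so $k$ times. The result is

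$$g=G\eta^k\tilde f,$$

where $\tilde f\in R$ is nonzero and homogeneous of degree one.

In the coordinates $Z$, we have $\deg_lg\le n+1$ and $\deg_lG=2k$. We also have $\deg_l\eta=1$, since $q(p_l)\ne0$. Finally, $\deg_l\tilde f\ge1$ for some $l$. Hence $n+1\ge 3k+1$, or $n+2\geq 3k+2$. ∎

### A.4 Proof of the Last Claim in Proposition 3

Let $t$ range over the $n$ periods $2,\dots,T$. Put $D_t=\prod_iZ_{t,i}$, and let $I_t$ be the ideal generated by the five quartics $D_t,D_tu_{t,0},\dots,D_tu_{t,3}$. By (7), $Z_{1,y_0}\big(\prod_tD_t\big)V_T$ is the space of real forms of degree $4n+1$ in the ideal $\prod_tI_t$.

The zero set $C_t$ of $I_t$ is the union of the lines $\{w_i=Z_{t,i}=0\}$ and $\{Z_{t,i}=Z_{t,j}=0\}$, $i\neq j$. Let $e=\lceil\sqrt n\,\rceil$. For almost every covariate path, the following hold.

1. Any two of the $C_t$ meet in a finite set.
2. No point lies on four of the $C_t$.
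3. The $n$ points $\xi_t=(a_t,b_t)$ impose independent conditions on polynomials of degree less than $e$ in each variable.

The first two hold because the $Z_{t,i}$, for fixed $i$ and varying $(a_t,b_t)$, span all linear forms. The third is the nonvanishing of a minor, and it holds for points on an $e\times e$ grid.

*Step 1: membership is local.* We show that a form of degree $4n+1$ lies in $\prod_tI_t$ if it is a section of the product of the ideal sheaves $\mathcal I_t$. The argument is of the kind used by Sidman (2002).

Up to nonzero constants, the five quartics are the maximal minors of a $4\times5$ matrix of linear forms. Its row $i$ has $w_i$ in the first column and $Z_{t,i}$ in column $i+2$, with zeros elsewhere. The minors vanish in codimension two. The Hilbert-Burch theorem (Eisenbud, 1995, Theorem 20.15) then gives an exact sequence

$$0\to\mathcal O(-5)^4\to\mathcal O(-4)^5\to\mathcal I_t\to0 .$$

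Let $\mathcal J$ be the product of $m$ of the sheaves, other than $\mathcal I_t$. Suppose that $H^p(\mathcal J(r-p))=0$ for all $p\ge1$ and $r\ge4m$. This is true for $m=0$.

Tensoring the sequence with $\mathcal J$ keeps it exact, since $\mathcal J$ is torsion free. By property 1, the surjection $\mathcal I_t\otimes\mathcal J\to\mathcal I_t\mathcal J$ has a kernel with finite support. The long exact sequence now gives the same vanishing for $\mathcal I_t\mathcal J$, with $m+1$ in place of $m$. Because $H^1(\mathcal J(4m))=0$, it also shows that multiplication by the five quartics maps $H^0(\mathcal J(4m+1))^5$ onto $H^0(\mathcal I_t\mathcal J(4m+5))$. Induction on $m$ proves the claim.

*Step 2: a positive form of low degree that vanishes on every $C_t$.* Fix $i\ne j$. Regard $Z_i$ and $Z_j$, evaluated at $(w_0,aw_1,bw_2,abw_3)$, as forms of bidegree $(1,1)$ in $(a,b)\in\mathbb P^1\times\mathbb P^1$.

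For a real form $\psi$ of bidegree $(e,e)$ that vanishes at all the $\xi_t$, let $R_\psi(w)$ be the resultant of these three forms. It vanishes exactly when they have a common zero, and it has degree $2e$ in the coefficients of each bilinear form (Gelfand, Kapranov and Zelevinsky, 1994). So $R_\psi$ is a form of degree $4e$ in $w$ that vanishes on every line $\{Z_{t,i}=Z_{t,j}=0\}$.

Fix $w>0$. The two bilinear forms have the same constant term. By the condition on $\gamma$, they have different coefficients on $a$ and different coefficients on $b$. Hence they have no common factor, and at most two common zeros. Neither zero is one of the $\xi_t$, since the forms are positive there.

Let $\xi$ be one of these zeros. By property 3, there are forms $\psi_t$ of bidegree $(e-1,e-1)$ that equal one at $\xi_t$ and zero at the other $n-1$ points. Choose a bilinear form $\lambda$ that vanishes at $\xi$ but at no $\xi_t$, and a form $\chi$ of bidegree $(e,e)$ with $\chi(\xi)\ne0$. Then

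$$\chi-\sum_t\frac{\chi(\xi_t)}{\lambda(\xi_t)}\,\psi_t\lambda$$

vanishes at every $\xi_t$ but not at $\xi$. The forms that vanish at the $\xi_t$ make up a vector space defined over the reals. So a general real $\psi$ in this space avoids both zeros, and $R_\psi(w)\ne0$.

Let $N_{ij}$ be the sum of the squares of a basis for the real span of the $R_\psi$. It is positive for every $w>0$. Then

$$N=w_0w_1w_2w_3\prod_{i<j}N_{ij}$$

has degree $48e+4$, is positive for $w>0$, and vanishes on every $C_t$.

*Step 3: the weight.* The ideals $I_t$ differ only by a rescaling of the variables. By the Nullstellensatz, there is therefore an integer $\kappa$, depending only on $\gamma$, such that $N^\kappa\in I_t$ for all $t$. By property 2, $N^{3\kappa}$ is a section of $\prod_t\mathcal I_t$.

Suppose that $r=4n+1-3\kappa(48e+4)-2k\ge0$. By Step 1, condition (4) then holds with the positive weight

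$$\omega=\frac{N^{3\kappa}w_0^{\,r}B^k}{Z_{1,y_0}\prod_tD_t}.$$

Since $e=\lceil\sqrt n\,\rceil$, the inequality $r\geq 0$ holds for some $n=k/2+O(\sqrt k)$. ∎
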